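\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\supp}{\operatorname{supp}}

\title{Randomized $\tanh$ Networks Learn Holomorphic Operators at the Optimal Rate\\ Exactly When the Hidden Weights Are Unbounded}
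\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze shallow randomized neural networks (RaNNs) whose input is an infinite sequence of parameters, such as the shape of a material interface. Let the $j$th input have size $j^{-r}$ with $r>1$. Draw all hidden parameters independently from one positive continuous even density on $\R$ with finite moments, for instance the standard normal density. We prove that $M$ such $\tanh$ neurons approximate every holomorphic Hilbert-valued map with $L^2$ error $M^{1/2-r+o(1)}$, and that a convex least-squares problem attains this error from $M$ random inputs. The exponent is optimal among networks of any depth. We then prove a converse. If the density has bounded support, the convergence exponent can be arbitrarily close to zero, whatever the output coefficients. This already happens for an elliptic interface problem of high contrast, on which Gaussian random Fourier features have no algebraic rate at all. As an application, we obtain an error estimate for physics-informed learning of interface problems with infinitely many shape parameters.
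\end{abstract}

\section{Introduction}

Design, inversion and uncertainty quantification require the solution of an elliptic interface problem for a whole family of conductivities and interface shapes. A shape is described by infinitely many coefficients, so a useful surrogate must converge at a rate that does not depend on their number. For a single interface problem, Hu and Wu \cite{HuWu} recently estimated the total error of randomized neural networks (RaNNs). They use the $\tanh$ activation, allow any hidden-parameter density that is positive on a cube, and obtain the Monte Carlo rate in the width $M$, up to a truncation term. They ask for an extension to operator learning, and for a theory of how the hidden parameters should be distributed. This paper shows that the two questions are linked.

In a RaNN the hidden layer is drawn once and frozen, and training is a convex problem. Such networks are already used to learn operators and parametric solutions \cite{Burman,Deng,Fabiani,NelsenStuart}. With a fixed number of inputs, they are known to attain optimal Sobolev rates and spectral rates \cite{FuWang,MingYu}, but these rates degenerate as the dimension grows. The dimension-independent theory gives the Monte Carlo rate $M^{-1/2}$ for operators in the associated reproducing kernel Hilbert space \cite{LanthalerNelsen}. Its refinements assume source and capacity conditions on the kernel, or sample from leverage scores \cite{Bach,NguyenMucke,RudiRosasco}.

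The benchmark in infinite dimensions comes from polynomial approximation. Many solution maps are holomorphic, including maps from shapes to solutions \cite{CCS,CDS,Hiptmair}. If the $j$th parameter has size $j^{-r}$, then $M$ well-chosen polynomials give the exponent $r-\frac12$ in $L^2$ and $r-1$ in the maximum norm. Deep networks reach these exponents by emulating those polynomials with specially constructed weights \cite{ADM2,HSZ,SchwabZech}. To our knowledge, it was not known whether a randomly drawn hidden layer can reach them.

There is a similar gap for the generalization error. The bound of \cite{HuWu} on the squared error is of order $M/n$, up to logarithms, where $n$ is the number of samples. For noise-free holomorphic maps, the optimal squared error decays like $n^{1-2r}$ \cite{ADM1,ADM2}. Kernel methods and minimax rates for such maps are also studied in \cite{Alberti,Hoang}. A RaNN of optimal width must be trained from about as many samples as it has neurons, and in that regime a bound of order $M/n$ gives no information.

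\textbf{Contributions.} We prove the following results.
\begin{itemize}
\item One frozen $\tanh$ layer with independent parameters of full support attains both benchmark exponents, up to an arbitrarily small loss (Theorem~\ref{thm:approx}). The distribution does not depend on the target, on $r$ or on $M$. With Gaussian weights we also obtain a uniform rate on compact subsets of a Hilbert space, without choosing a basis (Corollary~\ref{cor:hilbert}).

\item Constrained least squares attains the optimal exponent from $n=M$ random inputs (Theorems~\ref{thm:main} and~\ref{thm:gen}). This covers supervised learning, and also the residual loss for parametric interface problems, which needs no solution data.

\item Unbounded support is necessary (Theorem~\ref{thm:lower}). For weights in $[-q,q]$ and an interface problem of contrast $1/\delta$, the exponent is at most a constant times $r(1+q)\sqrt\delta$. The activation also matters: with Gaussian weights, replacing $\tanh$ by $\sin$ destroys every algebraic rate.
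\end{itemize}

Section~\ref{sec:prelim} fixes the setting. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:concl} lists what remains open. The appendices contain quoted inequalities and two standard arguments.

\section{Preliminaries}\label{sec:prelim}

We describe the class of target maps, the interface problem that serves as the main example, and the admissible loss functions.

\subsection{Notations}
Fix $r>1$ and numbers $0<s_j\le Cj^{-r}$. The parameter domain is the compact set
\[
U=\prod_{j\ge1}[-s_j,s_j]\subset\ell^1,
\]
and $\mu$ is the uniform product probability measure on $U$. Let $Y$ be a real separable Hilbert space, with complexification $Y_\CC$. For a compact set $K\subset\ell^1$, we call $G:K\to Y$ \emph{holomorphic} if, for some $\varepsilon>0$, it extends to a bounded holomorphic map
\[
\{\z\in\ell^1(\CC):\operatorname{dist}(\z,K)<\varepsilon\}\longrightarrow Y_\CC .
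\]
For $K=U$ this corresponds, after rescaling the variables, to the $(\mathbf b,\varepsilon)$-holomorphy of \cite{ADM1,CCS}. We write $\|\cdot\|_{\mu,Y}$ for the norm of $L^2(\mu;Y)$, and $\|\cdot\|_\mu$ when $Y=\R$. Given points $\y^1,\dots,\y^n$, we set $\|u\|_{n,Y}^2=\frac1n\sum_l\|u(\y^l)\|_Y^2$.

Multi-indices $\nu$ have finite support, and $\ii$ is the imaginary unit. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, never depend on the width, the sample size, or the resolution parameter $N$ used in the proofs.

\subsection{Parametric elliptic interface problem}\label{sec:interface}
Let $\Omega_1\Subset\Omega\subset\R^d$ be bounded smooth domains. Put $\Gamma=\partial\Omega_1$ and $\Omega_2=\Omega\setminus\overline{\Omega}_1$, and take $s_j=j^{-r}$. The first parameter controls the conductivity $\beta$, which equals $\beta_i$ on $\Omega_i$. The others deform the interface through a map $T_\y$:
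\[
\beta_1=1+\delta-y_1,\qquad \beta_2=1,\qquad T_\y=\mathrm{id}+\sum_{j\ge2}y_j\psi_j .
\]
Here $0<\delta\le1$, so that $\beta_2/\beta_1$ ranges up to $1/\delta$. The fields $\psi_j\in C_c^2(\Omega;\R^d)$ are uniformly bounded in $C^2$ and satisfy $\sum_js_j\|D\psi_j\|_\infty<1$. Hence $T_\y$ is a diffeomorphism of $\Omega$.

Let $A_\y=\det(DT_\y)\,DT_\y^{-1}DT_\y^{-T}$. In reference coordinates, the problem with interface $T_\y(\Gamma)$ reads
\begin{equation}\label{eq:pde}
\begin{aligned}
-\nabla\cdot(\beta A_\y\nabla v)&=g &&\text{in }\Omega_1\cup\Omega_2,\\
\llbracket\beta A_\y\nabla v\cdot\mathbf n\rrbracket=g_n,\qquad\llbracket v\rrbracket&=g_d&&\text{on }\Gamma,\\
v&=g_b&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
where $\llbracket\cdot\rrbracket$ is the jump across $\Gamma$. The data $g\in L^2(\Omega)$, $g_n\in H^{1/2}(\Gamma)$, $g_d\in H^{3/2}(\Gamma)$ and $g_b\in H^{3/2}(\partial\Omega)$ are prescribed in these coordinates. The map to be learned is $G(\y)=v$.

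\subsection{Neural network method for parametric problems}
A surrogate for $G$ is trained by minimizing the average of a loss $\ell(w,\y)$ over sampled parameters. We require only the following property.

\begin{assumption}\label{ass:loss}
The space $Y$ embeds continuously into a separable Hilbert space $Y_0$. The loss is continuous on $Y\times U$ and satisfies, uniformly in $w$ and $\y$,
\[
\|w-G(\y)\|_{Y_0}^2\lesssim\ell(w,\y)\lesssim\|w-G(\y)\|_Y^2 .
\]
\end{assumption}

Supervised learning is the case $\ell(w,\y)=\|w-G(\y)\|_Y^2$. For \eqref{eq:pde} we use the parametric version of the residual loss in \cite{HuWu}:
\begin{equation}\label{eq:loss}
\begin{aligned}
\ell(w,\y)={}&\sum_{i=1}^2\|\nabla\cdot(\beta_iA_\y\nabla w)+g\|_{L^2(\Omega_i)}^2
+\|\llbracket\beta A_\y\nabla w\cdot\mathbf n\rrbracket-g_n\|_{L^2(\Gamma)}^2\\
&+\|\llbracket w\rrbracket-g_d\|_{L^2(\Gamma)}^2+\|w-g_b\|_{L^2(\partial\Omega)}^2 .
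\end{aligned}
\end{equation}
The spatial integrals in \eqref{eq:loss} are taken to be exact.

\section{Main results}\label{sec:main}

We define the method and check that it applies to \eqref{eq:pde}. We then state the total error estimate, its two components, and the converse.

\subsection{RaNN method for parametric problems}

\begin{assumption}\label{ass:density}
The probability density $\rho$ is even and has finite moments of all orders. For some $0<q\le\infty$, it is continuous and positive on $(-q,q)$ and vanishes elsewhere.
\end{assumption}

This assumption is in force throughout. Normal densities have $q=\infty$, while uniform and truncated normal densities have $q<\infty$.

Let $\Pi$ be the law of $\theta=(\om,b)$ when $b,\omega_1,\omega_2,\dots$ are independent with density $\rho$. Draw $\theta_1,\dots,\theta_M$ independently from $\Pi$, and consider the networks
\begin{equation}\label{eq:net}
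u(\y)=\sum_{m=1}^Ma_m\phi_{\theta_m}(\y),\qquad\phi_\theta(\y)=\tanh(\om\cdot\y+b),\qquad a_m\in Y.
\end{equation}
We write $|a|^2=\sum_m\|a_m\|_Y^2$. Almost surely $\omega_j=O(j^\tau)$ for every $\tau>0$, so the series $\om\cdot\y$ converges uniformly on all the sets considered below.

Let $Y_h\subset Y$ be a finite-dimensional subspace, with orthogonal projection $P_h$. For \eqref{eq:pde}, it may be the span of the spatial features of \cite{HuWu} on the two subdomains. Draw $\y^1,\dots,\y^n$ independently from $\mu$, and independently of the neurons. The estimator $\hat u$ is a network \eqref{eq:net} that solves
\begin{equation}\label{eq:ls}
\min\ \frac1n\sum_{l=1}^n\ell\big(u(\y^l),\y^l\big)\qquad\text{subject to}\qquad a_m\in Y_h,\quad|a|\le1 .
\end{equation}
For both losses above, this is linear least squares on a ball.

\begin{theorem}\label{thm:consistency}
Let $Y=H^2(\Omega_1)\times H^2(\Omega_2)$ and $Y_0=L^2(\Omega)$. The solution map $G:U\to Y$ of \eqref{eq:pde} is holomorphic, and the loss \eqref{eq:loss} satisfies Assumption~\ref{ass:loss}.
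\end{theorem}

The proof is standard and is given in Appendix~\ref{app:consistency}.

\subsection{Theoretical analysis}

\begin{theorem}\label{thm:main}
Let $q=\infty$, let $G:U\to Y$ be holomorphic, and let Assumption~\ref{ass:loss} hold. For every $\eta>0$ and all $n\ge M$, the solution of \eqref{eq:ls} satisfies
\[
\bE\,\|\hat u-G\|_{\mu,Y_0}^2\lesssim M^{1-2r+\eta}+\|G-P_hG\|_{\mu,Y}^2 .
\]
The expectation is over the neurons and the samples. The constant does not depend on $Y_h$.
\end{theorem}

The method uses no information about $r$, $\varepsilon$ or $\eta$. The last term is a purely spatial best-approximation error. For random $\tanh$ spaces $Y_h$ and smoother solutions, it can be bounded with \cite[Theorem~3]{FuWang}.

\begin{remark}[Optimality]
Take $s_j=j^{-r}$, $Y=Y_0=\ell^2$ and $G(\y)=\y$. A network of any depth whose output is a linear function of $M$ neurons takes values in a subspace of dimension at most $M$. The covariance of $\mu$ has eigenvalues $s_j^2/3$. The squared error is therefore at least $\frac13\sum_{j>M}j^{-2r}\asymp M^{1-2r}$, even if all layers are trained. The same exponent is optimal in the number of samples for worst-case recovery of holomorphic maps \cite{ADM1}.
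\end{remark}

The main ingredient is the following approximation theorem. Its first part allows a general compact set of inputs.

\begin{theorem}\label{thm:approx}
Let $q=\infty$ and $t>0$. Let $K\subset\ell^1$ be compact, with
\begin{equation}\label{eq:K}
\sup_{\y\in K}\sum_jj^{t'}|y_j|<\infty\qquad\text{for all }t'<t,
\end{equation}
and let $G:K\to Y$ be holomorphic. For every $\eta>0$, with probability at least $1-Ce^{-M^c}$, there is a network \eqref{eq:net} with $|a|\le1$ and
\[
\sup_{\y\in K}\|G(\y)-u(\y)\|_Y\lesssim M^{-t+\eta}.
\]
For $K=U$ one may take $t=r-1$, and the same network satisfies
\[
\|G-u\|_{\mu,Y}\lesssim M^{1/2-r+\eta}.
\]
\end{theorem}

Gaussian weights have the same law in every orthonormal basis. The network can therefore exploit a good basis without being given one.

\begin{corollary}\label{cor:hilbert}
Let $K$ be a compact subset of a separable Hilbert space $H$, with Kolmogorov widths $d_k(K)\lesssim k^{-t}$ for some $t>\frac12$. Let $G:K\to Y$ extend holomorphically to a complex neighborhood of $K$. Let $W_m$ be Gaussian white noises on $H$ and $b_m$ standard normal variables, all independent. For every $\eta>0$, with probability at least $1-Ce^{-M^c}$,
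\[
\inf_{|a|\le1}\ \sup_{x\in K}\Big\|G(x)-\sum_{m=1}^Ma_m\tanh\big(W_m(x)+b_m\big)\Big\|_Y\lesssim M^{1/2-t+\eta}.
\]
\end{corollary}

For comparison, Cohen and DeVore \cite{CohenDeVore} approximate $G(K)$ by subspaces with every exponent below $t-1$, for $K$ in a Banach space. The worst-case bounds for deep networks in \cite{HSZ} also lose one order in the input regularity.

The generalization error is controlled by a sampling inequality that holds for every $q$.

\begin{theorem}\label{thm:gen}
Let $\eta,A>0$ and $n\ge M$. With probability at least $1-CM^{-A}$, every network \eqref{eq:net} satisfies
\[
\|u\|_{\mu,Y_0}^2\le4\|u\|_{n,Y_0}^2+4M^{1-2r+\eta}\sum_{m=1}^M\|a_m\|_{Y_0}^2 .
\]
\end{theorem}

We now state the converse. It puts no restriction on the output coefficients. It also allows the network to discard all but $M^\gamma$ of its inputs, for any fixed $\gamma>0$. Keeping only $M^{o(1)}$ inputs would already exclude an algebraic rate for the function $\sum_jy_j$.

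\begin{theorem}\label{thm:lower}
Let $G$ be the solution map of \eqref{eq:pde}, with $g_n=g_d=g_b=0$ and $g|_{\Omega_1}\ne0$. Fix $0<\gamma\le1$, choose $D=D(M)$ with $M^\gamma\le D\le\infty$, and put
\[
E_M=\inf_{a_m\in L^2(\Omega)}\Big\|G-\sum_{m=1}^Ma_m\,\sigma\Big(\sum_{j\le D}\omega_{mj}y_j+b_m\Big)\Big\|_{\mu,L^2(\Omega)} .
\]
Each of the following holds with probability at least $1-C/M$.
\begin{enumerate}
\item[(a)] If $\sigma=\tanh$, $q<\infty$ and $12(1+q)\sqrt\delta\le1$, then $E_M\ge cM^{-60r(1+q)\sqrt\delta}$.
\item[(b)] If $\sigma=\sin$ and $\rho$ is a normal density, then $E_M\ge M^{-C/\log\log M}$.
\end{enumerate}
\end{theorem}

The proof of (b) does not use the law of the biases, so it covers the usual random Fourier features of a Gaussian kernel. Since $\delta$ in (a) can be arbitrarily small, Theorems~\ref{thm:consistency}, \ref{thm:approx} and~\ref{thm:lower} give a dichotomy.

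\begin{corollary}
Let $s_j=j^{-r}$, and let $e_M(G)=\bE\inf_u\|G-u\|_{\mu,Y}$, with the infimum over all networks \eqref{eq:net}. The following are equivalent.
\begin{enumerate}
\item[(i)] $q=\infty$.
\item[(ii)] $e_M(G)\le M^{1/2-r+o(1)}$ for every holomorphic Hilbert-valued map $G$ on $U$.
\item[(iii)] There is $c>0$ such that $e_M(G)=O(M^{-c})$ for every such $G$.
\end{enumerate}
\end{corollary}

\begin{remark}
These statements are asymptotic in $M$. The constant in Theorem~\ref{thm:approx} involves the reciprocal of $\rho$ on an interval that grows as $\varepsilon$ decreases, and it can be very large at high contrast. The practical content of Theorem~\ref{thm:lower}(a) is that the range of the weights must grow at least like the square root of the contrast if a given exponent is to be kept.
\end{remark}

\section{Proof of main results}\label{sec:proof}

We first deduce Theorem~\ref{thm:main} from Theorems~\ref{thm:approx} and~\ref{thm:gen}.

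\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:approx} with $\eta/2$ and Theorem~\ref{thm:gen} with $A=2r$. Both conclusions hold outside an event of probability $O(M^{-2r})$. Since $\|\hat u(\y)\|_Y^2\le M$, that event contributes $O(M^{1-2r})$ to the expectation.

Outside that event, let $u^*$ be the network from Theorem~\ref{thm:approx}. It does not depend on the samples. The network $P_hu^*$ is admissible in \eqref{eq:ls}, so Assumption~\ref{ass:loss} gives
\[
\|\hat u-G\|_{n,Y_0}\lesssim\|P_hu^*-G\|_{n,Y}\le\|u^*-G\|_{n,Y}+\|G-P_hG\|_{n,Y}.
\]
Theorem~\ref{thm:gen}, applied to $\hat u-u^*$, now yields
\[
\|\hat u-u^*\|_{\mu,Y_0}^2\lesssim\|u^*-G\|_{n,Y}^2+\|G-P_hG\|_{n,Y}^2+M^{1-2r+\eta}.
\]
Averaging over the samples turns the empirical norms on the right into $L^2(\mu)$ norms. The claim follows from $\|u^*-G\|_{\mu,Y}^2\lesssim M^{1-2r+\eta}$.
\end{proof}

\subsection{Approximation error}

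As in \cite{HuWu}, we represent the target as an integral of $\tanh$ neurons and then sample the integral. The new point is that the sampling error is itself a holomorphic map of smaller norm, so the procedure can be repeated on fresh neurons. Repeating a Monte Carlo step on its own residual is an idea of Halton \cite{Halton}. Our construction of the integral develops Mhaskar's method of producing monomials from the dependence of a neuron on its weights \cite{Mhaskar}.

We need two lemmas. The first builds a plane wave from translates of $\tanh$.

\begin{lemma}\label{lem:tanh}
For $\xi\ge1$ and $B\ge4$ there is a continuous function $k:[-B,B]\to\CC$ with $|k|\le e^{5\xi}$ and
\[
\Big|e^{\ii\xi x}-\int_{-B}^B\tanh(x+b)\,k(b)\,db\Big|\le3e^{5\xi-\xi B^2/16},\qquad|x|\le B/4 .
\]
\end{lemma}

\begin{proof}
Put $\chi(z)=\sqrt{\xi/\pi}\int_{-B/2}^{B/2}e^{-\xi(z-v)^2}dv$ and $f(z)=e^{\ii\xi z}\chi(z)$. For $|\operatorname{Im}z|\le\pi/2$ we have $|f(z)|\le e^{5\xi}\chi(\operatorname{Re}z)$. Moreover, $\chi(\pm B)\le e^{-\xi B^2/4}$ and $0\le1-\chi(x)\le e^{-\xi B^2/16}$.

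On the rectangle $|\operatorname{Re}z|\le B$, $|\operatorname{Im}z|\le\pi/2$, the residue theorem gives
\[
f(x)=\frac1{2\pi\ii}\oint f(z)\coth(z-x)\,dz .
\]
Since $\coth(v\pm\ii\pi/2)=\tanh v$, the horizontal sides give the required integral, with
\[
k(b)=\frac{f(-b+\ii\pi/2)-f(-b-\ii\pi/2)}{2\pi\ii}.
\]
On the vertical sides $|\coth(z-x)|\le2$, so they contribute at most $2e^{5\xi-\xi B^2/4}$.
\end{proof}

The second lemma is classical. Its proof is recalled in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
Let $K'\subset\R^D$ be compact, and let $O'\subset\CC^D$ be an open neighborhood of $K'$. There is a constant $C_1$ with the following property. For every integer $l>D$ and every bounded holomorphic $f:O'\to Y_\CC$, there is a function $\tilde f$, depending linearly on $f$ and supported in $[-C_1l,C_1l]^D$, such that
\[
\|\tilde f\|_{L^2(\R^D)}\le C_1\|f\|_\infty,\qquad
\sup_{\y'\in K'}\Big\|f(\y')-\int\tilde f(\zeta)e^{\ii\zeta\cdot\y'}d\zeta\Big\|\le C_1e^{-l}\|f\|_\infty .
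\]
\end{lemma}

For the rest of this subsection, let $K$ satisfy \eqref{eq:K} and fix $0<\eta<\min\{t,1\}$. Set $t_0=t-\eta$, $\kappa=\eta/(t+5)$ and $\tau=\kappa^2$, so that
\begin{equation}\label{eq:params}
4\tau+\kappa\big(t_0+\tfrac12\big)<\eta .
\end{equation}
Let $\|\z\|_*=\sum_jj^{2\tau}|z_j|$. Denote by $\mH_\varepsilon$ the space of bounded holomorphic $Y_\CC$-valued maps on
\[
O_\varepsilon=\{\y+\z:\ \y\in K,\ \|\z\|_*<\varepsilon\},
\]
with the supremum norm. Every holomorphic $G:K\to Y$ belongs to some $\mH_\varepsilon$. Finally, put
\[
\mT\alpha=\int\alpha(\theta)\,\phi_\theta\,d\Pi(\theta),\qquad
\Theta_Q=\{\theta:\ |\omega_j|\le Qj^\tau\text{ for all }j\}.
\]

\begin{theorem}\label{thm:rep}
Let $q=\infty$ and $0<\varepsilon\le1$. There is $Q\ge1$ such that, for all large $N$, there is a linear map $F\mapsto\alpha$ from $\mH_\varepsilon$ to $L^2(\Pi;Y_\CC)$, with $\alpha=0$ outside $\Theta_Q$ and
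\[
\|\alpha\|_{L^2(\Pi)}\lesssim N^{1/2+\eta}\|F\|_{\mH_\varepsilon},\qquad
\sup_K\|F-\mT\alpha\|\lesssim N^{-t+2\eta}\|F\|_{\mH_\varepsilon}.
\]
If $K=U$ and $t=r-1$, then also $\|F-\mT\alpha\|_{\mu,Y_\CC}\lesssim N^{-t-1/2+2\eta}\|F\|_{\mH_\varepsilon}$.
\end{theorem}

\begin{proof}
Assume $\|F\|_{\mH_\varepsilon}=1$. Step~3 produces a constant $C_0$ that depends only on $K$, $t$ and $\eta$. Choose $\vartheta>0$ with $(C_0+5)\vartheta\le\eta/5$, and put $\xi=\vartheta\log N$. Then $\xi\ge1$ for large $N$, and
\begin{equation}\label{eq:xi}
e^{(C_0+5)\xi}\le N^{\eta/5}.
\end{equation}

Let $\rho_j$ be the law $\rho$ conditioned on $[-j^\tau,j^\tau]$, and let $P_{j,k}$ be its orthonormal polynomials. On $[-1,1]$ we have $\rho_j\ge\min_{[-1,1]}\rho>0$, so the $P_{j,k}$ are uniformly bounded in $L^2(-1,1)$. Expanding them in Legendre polynomials shows that the absolute values of the monomial coefficients of $P_{j,k}$ sum to at most $C_\rho^k$, where $C_\rho\ge1$ depends only on $\rho$.

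Split $\y=(\y',\y'')$ after the first $D$ coordinates. By \eqref{eq:K}, we can fix $D$, independent of $N$, so that
\begin{equation}\label{eq:D}
D^\tau\ge4C_\rho/\varepsilon,\qquad\sup_K\|\y''\|_*\le\frac\varepsilon2\min\Big\{\frac12,e^{-(t+1)/\vartheta}\Big\}.
\end{equation}
In this proof, multi-indices are supported in $\{j>D\}$, and $\langle\nu\rangle=\prod_jj^{\nu_j}$.

\emph{Step 1: Taylor expansion in $\y''$.}
Let $K'$ be the projection of $K$ to $\R^D$, and let $O'$ be its complex $\varepsilon/4$-neighborhood in the norm $\|\cdot\|_*$. If $\z'\in O'$ and $\|\z''\|_*\le\varepsilon/2$, then $(\z',\z'')\in O_\varepsilon$.

Let $c_\nu(\z')$ be the Taylor coefficients of $F(\z',\cdot)$ at $0$. Cauchy's estimate, with radii $\varepsilon\nu_j/(2j^{2\tau}|\nu|)$, gives
\[
\|c_\nu(\z')\|\le(2|\nu|/\varepsilon)^{|\nu|}\langle\nu\rangle^{2\tau}/\nu! .
\]
Put $h_\nu=\nu!\,c_\nu/(\ii\xi)^{|\nu|}$ for $|\nu|\le\xi$, and $h_\nu=0$ otherwise. Then $\|h_\nu\|\le(2/\varepsilon)^{|\nu|}\langle\nu\rangle^{2\tau}$ on $O'$.

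The homogeneous Taylor term of degree $k$ at $\y''$ has norm at most $(2\|\y''\|_*/\varepsilon)^k$. Summing over $k>\xi$ and using \eqref{eq:D}, we find that
\[
F_1(\y)=\sum_\nu h_\nu(\y')\frac{(\ii\xi\y'')^\nu}{\nu!}\qquad\text{satisfies}\qquad\sup_K\|F-F_1\|\le2N^{-t-1}.
\]

\emph{Step 2: matching moments in $\om''$.}
Let $\bE''$ denote expectation under $\bigotimes_{j>D}\rho_j$, and put $P_\nu(\om'')=\prod_jP_{j,\nu_j}(\omega_j)$. Define $f_\nu(\z')$ by replacing each monomial $\om^{\nu'}$ in $P_\nu$ with $h_{\nu'}(\z')$. By \eqref{eq:D},
\begin{equation}\label{eq:fnu}
\sup_{O'}\|f_\nu\|\le(2C_\rho/\varepsilon)^{|\nu|}\langle\nu\rangle^{2\tau}\le2^{-|\nu|}\langle\nu\rangle^{3\tau}.
\end{equation}
The last expression increases with each $\nu_j$. Set
\[
v_j=j^\kappa\max\{1,j/\xi\},\qquad\Lambda=\{\nu:\ v^\nu\le N\}.
\]
Since $v_j\ge2$ for $j>D$ and $v_j\to\infty$, the set $\Lambda$ is finite and downward closed. Define
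\[
F_2(\y)=\sum_{\nu\in\Lambda}f_\nu(\y')\,\bE''\big[P_\nu(\om'')e^{\ii\xi\om''\cdot\y''}\big].
\]
Expanding the exponential, which is justified by $|\omega_j|\le j^\tau$, gives
\[
F_2(\y)=\sum_\nu m_\nu(\y')\frac{(\ii\xi\y'')^\nu}{\nu!},\qquad
m_\nu=\sum_{\nu'\in\Lambda}f_{\nu'}\,\bE''[P_{\nu'}\om^\nu].
\]
The last expectation vanishes unless $\nu'\le\nu$, and its modulus is at most $\langle\nu\rangle^\tau$. There are at most $2^{|\nu|}$ indices $\nu'\le\nu$, so \eqref{eq:fnu} gives $\|m_\nu\|\le\langle\nu\rangle^{4\tau}$.

If $\nu\in\Lambda$, the identity $\om^\nu=\sum_{\nu'\le\nu}\bE''[P_{\nu'}\om^\nu]P_{\nu'}$ shows that $m_\nu=h_\nu$. Hence
\begin{equation}\label{eq:tail}
F_1-F_2=\sum_{\nu\notin\Lambda}(h_\nu-m_\nu)(\y')\frac{(\ii\xi\y'')^\nu}{\nu!},\qquad\|h_\nu-m_\nu\|\le2\langle\nu\rangle^{4\tau}.
\end{equation}

\emph{Step 3: the size of $\Lambda$ and of the remainder.}
Since $1/v_j\le\min\{\frac12,\xi j^{-1-\kappa}\}$, we have
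\begin{equation}\label{eq:count}
|\Lambda|\le N\sum_\nu v^{-\nu}=N\prod_{j>D}(1-1/v_j)^{-1}\le Ne^{C_0\xi}.
\end{equation}
For $\nu\notin\Lambda$ we have $1\le(v^\nu/N)^{t_0}$. Also $v_j\le j^{1+\kappa}$. By \eqref{eq:tail}, \eqref{eq:params} and \eqref{eq:K}, it follows that on $K$
\begin{equation}\label{eq:sup}
\|F_1-F_2\|\le2N^{-t_0}\exp\Big(\xi\sum_jj^{4\tau+(1+\kappa)t_0}|y_j|\Big)\le2N^{-t_0}e^{C_0\xi}.
\end{equation}

Now let $K=U$ and $t=r-1$. Put $t_1=t_0+\frac12$ and $x_j=\xi j^{4\tau}s_jv_j^{t_1}$. Group the terms of \eqref{eq:tail} according to the parity pattern $\epsilon=\nu\bmod2$. Different groups are orthogonal in $L^2(\mu;Y_\CC)$. Therefore
\[
\|F_1-F_2\|_{\mu,Y_\CC}^2\le4N^{-2t_1}\sum_\epsilon\Big(\sum_{\nu\equiv\epsilon}\frac{x^\nu}{\nu!}\Big)^2
=4N^{-2t_1}\prod_{j>D}(\cosh^2x_j+\sinh^2x_j).
\]
The logarithm of the $j$th factor is at most $2\min\{x_j,x_j^2\}$. By \eqref{eq:params}, the number $r'=r-4\tau-\kappa t_1$ satisfies $r'>t_1+\frac12>1$. Since $x_j\lesssim\xi j^{-r'}\max\{1,j/\xi\}^{t_1}$, we get
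\[
\sum_{j\le\xi}x_j\lesssim\xi,\qquad\sum_{j>\xi}x_j^2\lesssim\xi^{3-2r'}\le\xi .
\]
Thus
\begin{equation}\label{eq:L2}
\|F_1-F_2\|_{\mu,Y_\CC}\le2N^{-t_0-1/2}e^{C_0\xi}.
\end{equation}
In \eqref{eq:count}--\eqref{eq:L2}, each exponent was bounded by a sum over all $j\ge1$. Hence $C_0$ does not depend on $D$, $\vartheta$ or $\varepsilon$, as required.

\emph{Step 4: the first $D$ weights.}
For $\nu\in\Lambda$ we have $\langle\nu\rangle^\kappa\le N$, so $\|f_\nu\|\le N^{3\kappa}\le N^{3\eta/5}$. Apply Lemma~\ref{lem:band} to each $f_\nu$ with $l=\lceil(t+3)\log N\rceil$, and put
\[
\alpha_0(\om)=\xi^D\sum_{\nu\in\Lambda}\tilde f_\nu(\xi\om')P_\nu(\om''),\qquad
F_3(\y)=\int_{\R^D}\bE''\big[\alpha_0(\om)e^{\ii\xi\om\cdot\y}\big]\,d\om'.
\]
Then $\sup_K\|F_2-F_3\|\lesssim|\Lambda|N^{3\eta/5}e^{-l}\le N^{-t-1}$. By orthonormality of the $P_\nu$,
\begin{equation}\label{eq:alpha0}
\Big(\int\bE''\|\alpha_0\|^2\,d\om'\Big)^{1/2}\lesssim\xi^{D/2}|\Lambda|^{1/2}N^{3\eta/5}.
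\end{equation}
The ratio $l/\xi$ is bounded. Hence $\alpha_0$ vanishes unless $|\om'|_\infty\le Q$, for some $Q\ge1$ independent of $N$.

\emph{Step 5: the bias.}
Choose $B\ge4$ so that $|\om\cdot\y|\le B/4$ on $\Theta_Q\times K$ and $\vartheta(B^2/16-5)\ge t+3$. Take $k$ from Lemma~\ref{lem:tanh}. The event $S=\{|\omega_j|\le j^\tau\text{ for all }j>D\}$ has positive probability, because $\rho$ has all moments. Define
\[
\alpha(\theta)=\frac{\alpha_0(\om)\,k(b)\,\mathbf 1_S\,\mathbf 1_{\{|b|\le B\}}}{\Pi(S)\,\rho(b)\prod_{j\le D}\rho(\omega_j)} .
\]
Then $\mT\alpha$ is $F_3$ with the plane wave replaced by the integral in Lemma~\ref{lem:tanh}. By \eqref{eq:alpha0} and the choice of $B$, we have $\sup_K\|F_3-\mT\alpha\|\lesssim N^{-t-1}$.

The denominator is bounded below on the support of $\alpha$. This is where $q=\infty$ is needed. Combining \eqref{eq:alpha0}, \eqref{eq:count} and \eqref{eq:xi}, we obtain
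\[
\|\alpha\|_{L^2(\Pi)}\lesssim\xi^{D/2}N^{1/2+4\eta/5}\lesssim N^{1/2+\eta}.
\]
The two error bounds follow from \eqref{eq:sup}, \eqref{eq:L2} and \eqref{eq:xi}.
\end{proof}

Next we bound the sampling error in a holomorphic norm.

\begin{lemma}\label{lem:mc}
Let $\alpha\in L^2(\Pi;Y_\CC)$ vanish outside $\Theta_Q$, and let $\varepsilon'=1/(2Q)$. If $\theta_1,\dots,\theta_m$ are independent with law $\Pi$, then
\[
\bE\,\Big\|\mT\alpha-\frac1m\sum_{l=1}^m\alpha(\theta_l)\phi_{\theta_l}\Big\|_{\mH_{\varepsilon'}}\le\frac{C}{\sqrt m}\|\alpha\|_{L^2(\Pi)},
\]
where $C$ depends only on $K$, $\tau$ and $Q$.
\end{lemma}

\begin{proof}
For $\theta\in\Theta_Q$ and $\z\in O_{\varepsilon'}$ we have $|\operatorname{Im}(\om\cdot\z)|\le\frac12$. On this strip $|\tanh|\le1$ and $|\tanh'|\le2$. So both maps belong to $\mH_{\varepsilon'}$, once the terms with $\alpha(\theta_l)=0$ are omitted.

Write $\alpha_l=\alpha(\theta_l)$ and $V^2=\sum_l\|\alpha_l\|^2$. Let $g_l$ be independent standard normal variables. By Lemma~\ref{lem:gauss}(a), it suffices to show, for fixed $\theta_l$, that $\bE\sup X\le CV$, where
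\[
X_{\z,v}=\sum_lg_l\operatorname{Re}\big(\langle\alpha_l,v\rangle\phi_{\theta_l}(\z)\big),\qquad\z\in O_{\varepsilon'},\quad\|v\|\le1 .
\]
The increments satisfy
\[
\bE|X_{\z,v}-X_{\tilde\z,\tilde v}|^2\le\sum_l\Big(2|\langle\alpha_l,v-\tilde v\rangle|^2+8\|\alpha_l\|^2|\om_l\cdot(\z-\tilde\z)|^2\Big).
\]
The right side is the increment variance of the process
\[
Z_{\z,v}=\sqrt2\operatorname{Re}\Big\langle\sum_lg_l'\alpha_l,v\Big\rangle+\sqrt8\operatorname{Re}\sum_lg_l''\|\alpha_l\|\,\om_l\cdot\z ,
\]
where the real and imaginary parts of all $g_l',g_l''$ are independent standard normal variables. By Lemma~\ref{lem:gauss}(b), $\bE\sup X\le\bE\sup Z$.

The first term of $Z$ contributes at most $2V$. The norm $\|\z\|_*$ is bounded on $O_{\varepsilon'}$, so the second term contributes at most $C\,\bE\sup_j|G_j|$, where $G_j=j^{-2\tau}\sum_lg_l''\|\alpha_l\|\omega_{lj}$. Each $G_j$ is Gaussian, with $\bE|G_j|^2\le2Q^2V^2j^{-2\tau}$. Hence
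\[
\bE\sup_j|G_j|\le\Big(\sum_j\bE|G_j|^{2/\tau}\Big)^{\tau/2}\le CV.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $J=\lceil(t+1)/\eta\rceil$. Take $J$ independent batches of $m$ neurons each, and put $N=m^{1/(1+4\eta)}$. Then $N^{1/2+\eta}/\sqrt m=N^{-\eta}$.

Start with $R_0=G\in\mH_{\varepsilon_0}$. Given $R_{i-1}\in\mH_{\varepsilon_{i-1}}$, let $\alpha_i$ and $Q_i$ be provided by Theorem~\ref{thm:rep}. Let $u_i$ be the average of $\alpha_i(\theta)\phi_\theta$ over the $i$th batch, and set
\[
R_i=\mT\alpha_i-u_i,\qquad\varepsilon_i=1/(2Q_i).
\]
The numbers $\varepsilon_0,\dots,\varepsilon_J$ are deterministic and do not depend on $m$. The function $\alpha_i$ depends only on the earlier batches. Lemma~\ref{lem:mc} therefore gives
\[
\bE\|R_i\|_{\mH_{\varepsilon_i}}\lesssim N^{-\eta}\,\bE\|R_{i-1}\|_{\mH_{\varepsilon_{i-1}}},\qquad\text{hence}\qquad\bE\|R_i\|_{\mH_{\varepsilon_i}}\lesssim N^{-i\eta}.
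\]
The network $u=u_1+\dots+u_J$ satisfies
\[
G-u=R_J+\sum_{i=1}^J(R_{i-1}-\mT\alpha_i).
\]
By Theorem~\ref{thm:rep} and the choice of $J$,
\[
\bE\sup_K\|G-u\|\lesssim N^{-t+2\eta},\qquad
\bE|a|\le\sum_i\frac{\bE\|\alpha_i\|_{L^2(\Pi)}}{\sqrt m}\lesssim N^{-\eta}.
\]
For $K=U$ we also get $\bE\|G-u\|_{\mu,Y_\CC}\lesssim N^{-t-1/2+2\eta}$. Replacing the coefficients by their real parts increases none of these quantities. By Markov's inequality, the three bounds hold simultaneously, with larger constants, with probability at least $\frac12$.

Finally, divide the $M$ neurons into $\lfloor M^\eta\rfloor$ independent groups, and run the construction in each group with $m=\lfloor M^{1-\eta}/J\rfloor$. The probability that all groups fail is at most $2^{-\lfloor M^\eta\rfloor}$. For large $M$, a successful group has $|a|\le1$. Since $N\asymp M^{(1-\eta)/(1+4\eta)}$ and $\eta$ can be taken arbitrarily small, the theorem follows.
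\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
We may assume that $H$ has infinite dimension. Orthonormalizing nearly optimal subspaces of dimensions $1,2,4,\dots$ gives an orthonormal sequence $(e_j)$ such that every $x\in K$ equals $\sum_jy_je_j$, with $\sum_{j>k}y_j^2\lesssim k^{-2t}$. The Cauchy--Schwarz inequality on dyadic blocks shows that the set of coefficient sequences satisfies \eqref{eq:K} with $t-\frac12$ in place of $t$. In particular, it is compact in $\ell^1$.

By compactness, $G$ is bounded on a uniform complex neighborhood of $K$. The map $\z\mapsto\sum_jz_je_j$ is a contraction from $\ell^1(\CC)$ to $H_\CC$, so $G$ is holomorphic as a function of $\y$. The continuous version of $W_m$ on $K$ is $\sum_jW_m(e_j)y_j$, and the $W_m(e_j)$ are independent standard normal variables. Theorem~\ref{thm:approx} now applies.
\end{proof}

\subsection{Generalization error}

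We use the matrix Chernoff approach to least squares \cite{CDL}, in its regularized form \cite{Bach,RudiRosasco}. The bound that this approach needs comes from the next lemma.

Let $L_\nu$ be the tensor Legendre polynomials, orthonormal in $L^2(\mu)$. They satisfy $\|L_\nu\|_\infty^2=\prod_j(2\nu_j+1)$. Let $P_\Lambda$ be the orthogonal projection onto the span of $\{L_\nu:\nu\in\Lambda\}$.

\begin{lemma}\label{lem:feature}
Let $1/r<p<1$, $w>2$ and $\eta>0$. For every $N\ge3$ there is a finite set $\Lambda$ such that
\[
\sum_{\nu\in\Lambda}\|L_\nu\|_\infty^2\lesssim N^{1+\eta},\qquad
\|(I-P_\Lambda)\phi_\theta\|_{L^w(\Pi\otimes\mu)}\lesssim N^{1/2-1/p+\eta}.
\]
\end{lemma}

\begin{proof}
Let $f=\sum_\nu\hat f_\nu L_\nu$ be a real polynomial, and let $f_S$ collect the terms with $\supp\nu=S$. Applying Lemma~\ref{lem:rio} to one coordinate at a time gives $\|f\|_{L^w}^2\le\sum_S(w-1)^{|S|}\|f_S\|_{L^w}^2$. We bound $\|f_S\|_\infty$ by the Cauchy--Schwarz inequality, using $2k+1\le3k$ and $3\sum_kk^{-2}<5$. This yields
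\begin{equation}\label{eq:hyper}
\|f\|_{L^w(\mu)}^2\le\sum_\nu\hat f_\nu^2\prod_{j\in\supp\nu}5w\nu_j^3 .
\end{equation}
By Fatou's lemma, \eqref{eq:hyper} extends to all $f\in L^2(\mu)$.

Let $e_k(x)$ be the $k$th normalized Legendre coefficient of $y\mapsto e^{\ii xy}$ on $[-1,1]$. Taylor's theorem gives $|e_k(x)|\le\min\{1,|x|^k/k!\}$. Fix an integer $l$ with $p(l-\frac32)>2$. Treating $|x|\ge k/(2e)$ and $|x|<k/(2e)$ separately, we get
\[
|e_k(x)|\le Ck^{-l}(|x|+|x|^l),\qquad k\ge1 .
\]
The $\nu$th Legendre coefficient of $f_\zeta(\y)=\sin(\zeta(\om\cdot\y+b))$ has modulus at most $\prod_{j\in\supp\nu}|e_{\nu_j}(\zeta s_j\omega_j)|$, and these factors are independent under $\Pi$.

Put $Z=p^{-1}\log N\ge1$ and $x_j=Zs_j$. With a large constant $C'$, depending on $w$, $l$ and $\rho$, define
\[
\Gamma_\nu=\prod_{j\in\supp\nu}C'\nu_j^{3/2-l}(x_j+x_j^l),\qquad\Lambda=\{\nu:\ \Gamma_\nu\ge N^{-1/p}\}.
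\]
Since $rp>1$ and $p<1$,
\begin{equation}\label{eq:psum}
\sum_\nu\Gamma_\nu^p\|L_\nu\|_\infty^2\le\prod_j\big(1+C(x_j+x_j^l)^p\big)\le\exp\Big(C\sum_jx_j^p\Big)\le e^{CZ^p}\lesssim N^\eta .
\end{equation}
This proves the first assertion.

Let $0<\zeta\le Z$. Note that $0\in\Lambda$. By \eqref{eq:hyper}, Minkowski's inequality in $L^{w/2}(\Pi)$, and \eqref{eq:psum},
\[
\|(I-P_\Lambda)f_\zeta\|_{L^w(\Pi\otimes\mu)}^2\le\min\{1,\zeta^2\}\sum_{\nu\notin\Lambda}\Gamma_\nu^2\lesssim\min\{1,\zeta^2\}\,N^{1-2/p+\eta}.
\]
For $\zeta>Z$, the first assertion gives $\|(I-P_\Lambda)f_\zeta\|_\infty\lesssim N^{(1+\eta)/2}$. Insert both bounds into the identity
\[
\tanh x=\int_0^\infty\frac{\sin\zeta x}{\sinh(\pi\zeta/2)}\,d\zeta .
\]
Since $e^{-\pi Z/2}\le N^{-1/p}$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
It suffices to treat scalar networks and then sum over an orthonormal basis of $Y_0$. Let $\varphi=(\phi_{\theta_m})_{m\le M}$, $\Sigma=\int\varphi\varphi^Td\mu$ and $\lambda=M^{1-2r+\eta}$. Put $\chi=(\Sigma+\lambda I)^{-1/2}\varphi$ and
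\[
\mathcal K(\y)=|\chi(\y)|^2=\sup_{a\ne0}\frac{u(\y)^2}{\|u\|_\mu^2+\lambda|a|^2}.
\]
Writing $u=P_\Lambda u+(I-P_\Lambda)u$ gives
\[
\mathcal K(\y)\le2\sum_{\nu\in\Lambda}\|L_\nu\|_\infty^2+\frac2\lambda\sum_{m=1}^M\big((I-P_\Lambda)\phi_{\theta_m}(\y)\big)^2 .
\]
Choose $p$ close to $1/r$ and $\eta'>0$ small, so that $N=M^{1-2\eta'}$ satisfies $M^{\eta'}N^{1-2/p+2\eta'}\le\lambda$. Lemma~\ref{lem:feature}, applied with $\eta'$, shows that for every $w>2$
\[
\Big(\bE\int\mathcal K^{w/2}d\mu\Big)^{2/w}\lesssim M^{1-\eta'} .
\]
With $H=M^{1-\eta'/2}$, it follows that $\bE\int_{\{\mathcal K>H\}}\mathcal K\,d\mu\lesssim M^{1-\eta'w/4}$. Take $w$ large. Then $\int_{\{\mathcal K>H\}}\mathcal K\,d\mu\le\frac12$ with probability at least $1-CM^{-A}$.

Fix neurons with this property. The independent matrices
\[
X_l=(\chi\chi^T\mathbf 1_{\{\mathcal K\le H\}})(\y^l)+\lambda(\Sigma+\lambda I)^{-1}
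\]
satisfy $0\preceq X_l\preceq(H+1)I$ and $\bE X_l\succeq\frac12I$. By Lemma~\ref{lem:chernoff}, $\frac1n\sum_lX_l\succeq\frac14I$ except with probability $Me^{-n/(16(H+1))}\lesssim M^{-A}$. This matrix inequality implies
\[
\|u\|_\mu^2+\lambda|a|^2\le4\big(\|u\|_{n,\R}^2+\lambda|a|^2\big)\qquad\text{for all }a\in\R^M.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

With finitely many inputs, smooth features are extremely close to being linearly dependent \cite{MingYu}. This leaves room for cancellation between very large coefficients. We show that many inputs, however small, rule out such cancellation. The effect resembles the self-induced regularization of high-dimensional regression \cite{MMM}.

\begin{lemma}\label{lem:coef}
Let $s_j=j^{-r}$, and let $D$, $\sigma$ and $\rho$ be as in case (a) or (b) of Theorem~\ref{thm:lower}. Write $\phi_m(\y)=\sigma(\sum_{j\le D}\omega_{mj}y_j+b_m)$. With probability at least $1-C/M$,
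\[
\sum_{m=1}^M|a_m|\le M^{4r}\Big\|\sum_{m=1}^Ma_m\phi_m\Big\|_\mu\qquad\text{for all }a\in\R^M .
\]
\end{lemma}

\begin{proof}
We may assume that $M$ is large. Let $k=\lceil8/\gamma\rceil$, $R=\lceil M^{4/k}\rceil$ and $v=R^{1/2-r}$. The blocks $I_l=\{j:lR<j\le(l+1)R\}$, $1\le l\le k$, lie in $\{j\le D\}$. Let $I$ be their union, and put
\[
h_{ml}=\sum_{j\in I_l}\omega_{mj}y_j,\qquad
x_m=b_m+\sum_{j\le D,\ j\notin I}\omega_{mj}y_j,\qquad
\chi_m=\sigma^{(k)}(x_m)\prod_{l=1}^kh_{ml}.
\]
We show that the matrix $B_{mm'}=\int\chi_m\phi_{m'}\,d\mu$ is dominated by its diagonal.

Let $\Delta$ be the orthogonal projection onto the functions that are odd under each of the $k$ reflections $\y_{I_l}\mapsto-\y_{I_l}$. Then $\Delta\chi_m=\chi_m$ and
\[
\Delta\phi_m=\Big(\prod_lh_{ml}\Big)2^{-k}\int_{[-1,1]^k}\sigma^{(k)}\Big(x_m+\sum_l\zeta_lh_{ml}\Big)d\zeta .
\]
All derivatives of $\sigma$ are bounded, so
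\begin{equation}\label{eq:delta}
|\Delta\phi_m|\lesssim\prod_l|h_{ml}|,\qquad|\Delta\phi_m-\chi_m|\lesssim\prod_l|h_{ml}|\cdot\sum_l|h_{ml}| .
\end{equation}

\emph{Diagonal entries.}
With probability at least $1-C/M$, the following two properties hold for all $m$.
\begin{itemize}
\item $\sum_{j\in I_l}\omega_{mj}^2\asymp R$ for every $l$. This follows from Bernstein's inequality.
\item Some $j\le\lceil3\log M\rceil$ has $|\omega_{mj}|$ at least equal to its median.
\end{itemize}
The first property gives $\|h_{ml}\|_\mu\asymp v$. Moreover, $\|h_{ml}\|_{L^4(\mu)}\le3^{1/4}\|h_{ml}\|_\mu$.

For the index $j$ in the second property, fix all inputs except $y_j$. Then $x_m$ is uniform on an interval of length at least $c(\log M)^{-r}$. In case (a) this interval lies in a fixed compact set, and in case (b) the activation is periodic. The analytic function $\sigma^{(k)}$ has only isolated zeros of finite order. Hence $\int\sigma^{(k)}(x_m)^2d\mu\ge(\log M)^{-C}$.

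The variables $x_m,h_{m1},\dots,h_{mk}$ are independent under $\mu$. Using \eqref{eq:delta} and $v\le M^{-c}$, we get
\[
B_{mm}\ge v^{2k}\big(c(\log M)^{-C}-Cv\big)\ge v^{2k}(\log M)^{-C'} .
\]

\emph{Off-diagonal entries.}
For $m\ne m'$,
\[
B_{mm'}=\sum_{j_1\in I_1,\dots,j_k\in I_k}\omega_{mj_1}\cdots\omega_{mj_k}\int y_{j_1}\cdots y_{j_k}\,\sigma^{(k)}(x_m)\,\Delta\phi_{m'}\,d\mu .
\]
The integrals do not depend on the centered independent variables $(\omega_{mj})_{j\in I}$. The monomials $y_{j_1}\cdots y_{j_k}$ are orthogonal in $L^2(\mu)$, with norms at most $R^{-rk}$. Bessel's inequality and \eqref{eq:delta} give
\[
\bE B_{mm'}^2\lesssim R^{-2rk}\,\bE\|\Delta\phi_{m'}\|_\mu^2\lesssim R^{-2rk}v^{2k}=R^{-k}v^{4k}\le M^{-4}v^{4k}.
\]
By Markov's inequality, the off-diagonal part of $B$ has Frobenius norm at most $M^{-1/2}v^{2k}$ with probability at least $1-C/M$.

\emph{Conclusion.}
On these events, $|Ba|\ge\frac12v^{2k}(\log M)^{-C'}|a|$. For $u=\sum_ma_m\phi_m$, we also have $|(Ba)_m|=|\int\chi_mu\,d\mu|\lesssim v^k\|u\|_\mu$. Since $v^{-k}\lesssim M^{4r-2}$,
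\[
\sum_m|a_m|\le\sqrt M\,|a|\lesssim M^{4r-1}(\log M)^{C'}\|u\|_\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J(\y)=\int_\Omega g\,G(\y)\,dx$. Integrating a network against $g$ gives a scalar network $u$. It therefore suffices to bound $\|J-u\|_\mu$ from below. We may assume that $M$ is large and that $\|u\|_\mu\le\|J\|_\mu+1$. Let $\hat f_n$ denote the coefficient of $f$ with respect to the normalized Legendre polynomial of degree $n$ in $y_1$. Then
\begin{equation}\label{eq:test}
\|J-u\|_\mu\ge\hat J_n-|\hat u_n| .
\end{equation}

\emph{The coefficients of $J$.}
Fix the shape parameters, and put $\mathfrak a_i(v,w)=\int_{\Omega_i}A_\y\nabla v\cdot\nabla w$. Equip $H_0^1(\Omega)$ with the inner product $\mathfrak a_1+\mathfrak a_2$. Then $\mathfrak a_1$ is represented by a self-adjoint operator with spectrum in $[0,1]$. Let $\mathfrak m$ be its spectral measure at the Riesz representative of $g$. This measure does not depend on $y_1$, and
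\[
J(\y)=\int_{[0,1]}\frac{d\mathfrak m(x)}{(1+\delta-y_1)x+1-x}.
\]
The eigenspace for $x=1$ contains $H_0^1(\Omega_1)$. Fix $w\in H_0^1(\Omega_1)$ with $\int gw\ne0$. Then $\mathfrak m(\{1\})\ge(\int gw)^2/\mathfrak a_1(w,w)\ge c$, uniformly in the shape.

Every $y_1$-derivative of the integrand is nonnegative. By Rodrigues' formula, so is each of its Legendre coefficients. We may thus keep only the atom at $x=1$. Write $1+\delta=\cosh\varrho$, so that $\varrho\le\sqrt{2\delta}$. Neumann's and Heine's integrals for the Legendre function of the second kind \cite[\S15.3]{WW} give
\begin{equation}\label{eq:J}
\hat J_n\ge c\int_0^\infty(\cosh\varrho+\sinh\varrho\cosh x)^{-n-1}dx\ge ce^{-2\varrho(n+1)}\ge c'e^{-3\sqrt\delta\,n}.
\end{equation}
In the middle step we restricted the integral to $0\le x\le1$.

\emph{Case (a).}
As a function of $y_1$, each neuron is holomorphic and bounded by $1$ for $|\operatorname{Im}y_1|\le\pi/(4q)$. This strip contains the Bernstein ellipse with parameter $e^{1/(2+2q)}$. By Bernstein's approximation theorem \cite[Theorem~8.2]{Trefethen} and Lemma~\ref{lem:coef},
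\[
|\hat u_n|\lesssim M^{4r}e^{-n/(2+2q)}.
\]
Take $n=\lceil20r(1+q)\log M\rceil$. Then $|\hat u_n|\lesssim M^{-6r}$, while \eqref{eq:J} gives
\[
\hat J_n\ge cM^{-60r(1+q)\sqrt\delta}\ge cM^{-5r}.
\]
The claim follows from \eqref{eq:test}.

\emph{Case (b).}
With probability at least $1-1/M$, we have $\max_m|\omega_{m1}|\le C\sqrt{\log M}$. Taylor's theorem and Lemma~\ref{lem:coef} then give
\[
|\hat u_n|\lesssim M^{4r}\big(C\sqrt{\log M}/n\big)^n .
\]
Take $n=\lceil15r\log M/\log\log M\rceil$. The expression in parentheses is at most $(\log M)^{-1/3}$, so $|\hat u_n|\lesssim M^{-r}$. By \eqref{eq:J}, $\hat J_n\ge M^{-C/\log\log M}$, and \eqref{eq:test} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

For holomorphic maps of infinitely many parameters, one frozen $\tanh$ layer with a standard normal initialization attains the optimal exponent in both width and sample size. Depth and training of the hidden layer cannot improve that exponent on the class. The same statement is false for every admissible density on a bounded interval, and for Gaussian random Fourier features. Both failures occur for an elliptic interface problem.

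Three questions remain open. The first is the true size of the factor $M^{o(1)}$, and its dependence on the contrast. The second is the exact exponent for a given finite $q$. The third is the extension to unbounded inputs, such as lognormal coefficients. We have also not analyzed spatial quadrature in \eqref{eq:loss}, and we have not tested numerically at what width the asymptotic rates set in.

\begin{thebibliography}{99}\small

\bibitem{ADM1} B.~Adcock, N.~Dexter, and S.~Moraga. Optimal approximation of infinite-dimensional holomorphic functions. \emph{Calcolo}, 61:12, 2024.

\bibitem{ADM2} B.~Adcock, N.~Dexter, and S.~Moraga. Optimal deep learning of holomorphic operators between Banach spaces. In \emph{NeurIPS}, 2024.

\bibitem{Alberti} G.~S. Alberti, M.~Holzleitner, L.~Rosasco, and M.~Santacesaria. Kernel-based learning of analytic operators and parametric PDEs. arXiv:2611.09612, 2026.

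\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18(21):1--38, 2017.

\bibitem{Burman} E.~Burman, M.~G. Larson, K.~Larsson, and J.~Vallin. Solving inverse parametrized problems via finite elements and extreme learning networks. arXiv:2602.14757, 2026.

\bibitem{CCS} A.~Chkifa, A.~Cohen, and C.~Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. \emph{J. Math. Pures Appl.}, 103:400--428, 2015.

\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.

\bibitem{CohenDeVore} A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.}, 36:1--12, 2016.

\bibitem{CDS} A.~Cohen, R.~DeVore, and C.~Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. \emph{Anal. Appl.}, 9:11--47, 2011.

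\bibitem{Deng} Z.~Deng, J.~Sun, D.~Meng, and F.~Wang. Randomized neural operator for parametric PDEs with fast training and conformal uncertainty quantification. arXiv:2606.29440, 2026.

\bibitem{Fabiani} G.~Fabiani, I.~G. Kevrekidis, C.~Siettos, and A.~N. Yannacopoulos. RandONets: Shallow networks with random projections for learning linear and nonlinear operators. \emph{J. Comput. Phys.}, 520:113433, 2025.

\bibitem{FuWang} Z.~Fu and Y.~Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.

\bibitem{Halton} J.~H. Halton. Sequential Monte Carlo. \emph{Proc. Cambridge Philos. Soc.}, 58:57--78, 1962.

\bibitem{HSZ} L.~Herrmann, C.~Schwab, and J.~Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. \emph{Adv. Comput. Math.}, 50:72, 2024.

\bibitem{Hiptmair} R.~Hiptmair, L.~Scarabosio, C.~Schillings, and C.~Schwab. Large deformation shape uncertainty quantification in acoustic scattering. \emph{Adv. Comput. Math.}, 44:1475--1518, 2018.

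\bibitem{Hoang} L.~D. Hoang, S.~Wang, and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem{HuWu} J.~Hu and S.~Wu. Error analysis for solving elliptic interface problems with randomized neural networks. arXiv:2609.26534, 2026.

\bibitem{LanthalerNelsen} S.~Lanthaler and N.~H. Nelsen. Error bounds for learning with vector-valued random features. In \emph{NeurIPS}, 2023.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{McLean} W.~McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59:3--84, 2022.

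\bibitem{Mhaskar} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.

\bibitem{MingYu} P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

\bibitem{NelsenStuart} N.~H. Nelsen and A.~M. Stuart. The random feature model for input-output maps between Banach spaces. \emph{SIAM J. Sci. Comput.}, 43:A3212--A3243, 2021.

\bibitem{NguyenMucke} M.~Nguyen and N.~M\"ucke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971, 2026.

\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163, 2009.

\bibitem{RudiRosasco} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. In \emph{NeurIPS}, 2017.

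\bibitem{SchwabZech} C.~Schwab and J.~Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. \emph{Anal. Appl.}, 17:19--55, 2019.

\bibitem{Trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WW} E.~T. Whittaker and G.~N. Watson. \emph{A Course of Modern Analysis}. Cambridge University Press, 4th edition, 1927.

\end{thebibliography}

\appendix

\section{Auxiliary lemmas}

\begin{lemma}[Symmetrization and Sudakov--Fernique \cite{LT,Vershynin}]\label{lem:gauss}
(a) Let $X_1,\dots,X_m$ be independent integrable random vectors in a normed space. Let $g_1,\dots,g_m$ be independent standard normal variables, independent of the $X_l$. Then
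\[
\bE\Big\|\sum_l(X_l-\bE X_l)\Big\|\le\sqrt{2\pi}\,\bE\Big\|\sum_lg_lX_l\Big\| .
\]
(b) If two centered separable Gaussian processes satisfy $\bE(X_s-X_{s'})^2\le\bE(Z_s-Z_{s'})^2$ for all $s,s'$, then $\bE\sup X\le\bE\sup Z$.
\end{lemma}

\begin{lemma}[{\cite[Proposition~2.1]{Rio}}]\label{lem:rio}
Let $w>2$, and let $X,Z\in L^w$ be real random variables with $\bE[Z\mid X]=0$. Then
\[
\|X+Z\|_{L^w}^2\le\|X\|_{L^w}^2+(w-1)\|Z\|_{L^w}^2 .
\]
\end{lemma}

\begin{lemma}[{Matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}}]\label{lem:chernoff}
Let $X_1,\dots,X_n$ be independent symmetric $M\times M$ matrices with $0\preceq X_l\preceq RI$ and $\sum_l\bE X_l\succeq xI$. Then $\sum_lX_l\succeq\frac x2I$ with probability at least $1-Me^{-x/(8R)}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:consistency}}\label{app:consistency}

The left-hand sides of \eqref{eq:pde} define a bounded operator
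\[
\mathcal A(\y):Y\to L^2(\Omega)\times H^{1/2}(\Gamma)\times H^{3/2}(\Gamma)\times H^{3/2}(\partial\Omega).
\]
For $\y\in U$ it is an isomorphism. This follows from the Lax--Milgram lemma and $H^2$ regularity at the boundary and at the interface \cite[Theorems~4.18 and~4.20]{McLean}.

The map $\z\mapsto DT_\z$ is affine and continuous from $\ell^1(\CC)$ to $C^1(\overline\Omega)$, and $\det DT_\z$ stays away from zero near $U$. Hence $\mathcal A(\z)$ is holomorphic near $U$. Since $U$ is compact, a Neumann series shows that $\mathcal A(\z)^{-1}$ is bounded and holomorphic on a uniform neighborhood of $U$. So $G$ is holomorphic.

Continuity of the loss and the upper bound in Assumption~\ref{ass:loss} follow from the same properties of $\mathcal A$. For the lower bound we use duality, as in \cite{HuWu}. Put $e=w-G(\y)$, and let $\varphi$ solve $\mathcal A(\y)\varphi=(e,0,0,0)$. Then $\|\varphi\|_Y\lesssim\|e\|_{L^2}$.

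Green's formula on $\Omega_1$ and $\Omega_2$ expresses $\|e\|_{L^2}^2$ as a sum of $L^2$ pairings. The interior residuals and the flux residual are paired with $\varphi$. The jump residual and the boundary residual are paired with $\beta A_\y\nabla\varphi\cdot\mathbf n$. By the trace theorem,
\[
\|e\|_{L^2}^2\lesssim\ell(w,\y)^{1/2}\|\varphi\|_Y\lesssim\ell(w,\y)^{1/2}\|e\|_{L^2},
\]
which proves the claim. \qed

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

We use the cutoff functions of Ehrenpreis and H\"ormander \cite[\S1.4]{Hormander}. Choose $h>0$ so that $O'$ contains the closed polydisc of radius $h$ around each point of $K'+[-2h,2h]^D$. Let $\chi$ be the indicator of $K'+[-h,h]^D$, convolved $l$ times with the uniform probability density on $[-h/l,h/l]^D$. Then $\chi=1$ on $K'$, and $\chi$ is supported in $K'+[-2h,2h]^D$. Moreover, $|\partial_j^k\chi|\le(l/h)^k$ for $0\le k\le l$.

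On the support of $\chi$, Cauchy's estimate gives $\|\partial_j^kf\|\le(l/h)^k\|f\|_\infty$ for $k\le l$. By the Leibniz rule, $\|\partial_j^l(\chi f)\|\le(2l/h)^l\|f\|_\infty$ for each $j$. The Fourier transform therefore satisfies
\[
\|\widehat{\chi f}(\zeta)\|\le C\Big(\frac{2l}{h|\zeta|_\infty}\Big)^l\|f\|_\infty .
\]
Let $\tilde f$ be the restriction of $(2\pi)^{-D}\widehat{\chi f}$ to $\{|\zeta|_\infty\le8l/h\}$. Plancherel's theorem gives the $L^2$ bound. The omitted part of the inversion integral has norm at most $Cl^D4^{-l}\|f\|_\infty\le C'e^{-l}\|f\|_\infty$. \qed

\end{document}
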